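# Dynamic Submodular Maximization under $p$-Matchoid Constraints: Large Capacities and the Logarithmic Price of Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

The known fully dynamic algorithms for submodular maximization under a $p$-matchoid lose a factor linear in $p$, however much room the individual matroids leave. We measure this room by a *width* $B$. Quotas of size at least $B$ and $B$-fold unions of arbitrary matroids have width $B$. Let $\psi(p,B)=B((p+1)^{1/B}-1)$, which equals $p$ at $B=1$ and is $\Theta(\log p)$ for $B\ge\log p$.

Given oracles for the matroids that certify the width, we maintain an expected $O(\psi(p,B))$-approximation for every non-negative submodular function against an oblivious adversary. With at most $n$ elements present, the algorithm makes $p\cdot\mathrm{polylog}(np)$ amortized queries per update.

Conversely, for fixed $\eta>0$, large $p$ and $B\le p$, every algorithm with at most $p^{\log p}$ amortized value queries has ratio $\Omega(\psi(p,B+\eta))$. This holds for monotone functions and quotas, even when all constraints and updates are known in advance. In particular, for quotas with $\log p\le B\le p$, monotone functions admit a constant approximation offline, but the best dynamic ratio is $\Theta(\log p)$.

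## 1 Introduction

A $p$-matchoid $\mathcal M(\mathcal V,\mathcal I)$ is given by matroids $\mathcal M_1,\dots,\mathcal M_m$ on subsets $\mathcal V_1,\dots,\mathcal V_m$ of a ground set $\mathcal V$, where no element lies in more than $p$ of the subsets. A set belongs to $\mathcal I$ if its part in each $\mathcal V_c$ is independent in $\mathcal M_c$. In the fully dynamic problem, elements come and go. The task is to keep an independent set of present elements on which a non-negative submodular function $f$ is large.

Banihashem, Goudarzi, Hajiaghayi, Jabbarzade and Monemizadeh [2025] solved this problem with ratio $2p+2\sqrt{p(p+1)}+1+\epsilon$ and $O(\epsilon^{-3}pk^4\log^2k)$ expected amortized queries, where $k$ is the rank. A loss linear in $p$ is natural when a single choice can exhaust $p$ constraints. Many applications leave more room.

**Recommendation and summarization:** An item carries up to $p$ labels, and each label may appear a prescribed number of times. These quotas are usually much larger than one.

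**Shared resources:** A matroid describes what one machine or one time slot can serve. With $B$ identical machines, the constraint is the $B$-fold union of that matroid.

Offline, such room helps a great deal. For monotone $f$ and quotas of size at least $B$, Bansal, Korula, Nagarajan and Srinivasan [2010] obtain ratio $O(p^{1/B})$, which is constant for $B\ge\log p$. We ask how much of this gain survives under insertions and deletions. There is an obstacle on each side:

- A swap rule reacts only when a matroid is full. To use capacity, an algorithm must react earlier, and a general matroid has no load counter.
- A dynamic algorithm remembers everything and may replace its whole solution. Online and streaming lower bounds therefore do not apply, and with explicit constraints all hardness must come from $f$.

### 1.1 Our contribution and techniques

A set is *$h$-colorable* in a matroid if it is a union of $h$ independent sets. A $p$-matchoid has *width* $B$ if, for each $c$, there is a *layer matroid* $\mathcal N_c$ on $\mathcal V_c$ such that:

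- **(W1)** every set that is $B$-colorable in $\mathcal N_c$ is independent in $\mathcal M_c$;
- **(W2)** every independent set of $\mathcal M_c$ is $2B$-colorable in $\mathcal N_c$.

Every $p$-matchoid has width $1$, and $B$-fold unions have width $B$. So does a *quota* $|S\cap\mathcal V_c|\le b$ with $b\ge B$: take $\mathcal N_c$ uniform of rank $\lfloor b/B\rfloor$.

Throughout, $p\ge2$ and logarithms are binary. Define
$$\psi(p,B)=B\big((p+1)^{1/B}-1\big).$$
This is $\Theta(Bp^{1/B})$ for $1\le B\le2\log p$ and $\Theta(\log p)$ for $B\ge\log p$.

**Theorem 1.1 (Main Theorem).**

*(a) Let $f$ be non-negative and submodular, and let $\mathcal M$ be a $p$-matchoid of width $B$ with independence oracles for all $\mathcal M_c$ and $\mathcal N_c$. Suppose that at most $n$ elements are present at a time. Against an oblivious adversary, a dynamic algorithm maintains an expected $O(\psi(p,B))$-approximation. It makes $O(\log^5(np))$ value queries and $O(p\log^7(np))$ independence queries per update, amortized.*

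*(b) For every $\eta\in(0,1]$ there are $\gamma>0$ and $p_0$ such that the following holds for $p\ge p_0$ and $1\le B\le p$. Every randomized dynamic algorithm for $p$-matchoids of width $B$ with at most $p^{\log p}$ expected amortized value queries has ratio at least $\gamma\,\psi(p,B+\eta)$. This holds even if $f$ is monotone, all constraints are quotas, the constraints and updates are known in advance, and computation is free. The hard instances have $k=p^{O(1)}$ and $\log|\mathcal V|=O_\eta(p)$.*

Part (b) covers every algorithm with $\mathrm{poly}(p,k,\log n)$ amortized queries. For such algorithms the best ratio is:

| Width | Best ratio |
|---|---|
| constant $B$ | $p^{1/B\pm o(1)}$ |
| $\sqrt{\log p}\le B\le\log p$ | $\Theta(Bp^{1/B})$ |
| $\log p\le B\le p$ | $\Theta(\log p)$ |

For $B<\sqrt{\log p}$, a factor $O_\eta(p^{\eta/B^2})$ remains between the bounds. The last row, together with the offline result above, separates the two settings by an unbounded factor.

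**Corollary 1.2.** *Consider monotone submodular maximization under quotas of size at least $B$, with each element in at most $p$ quotas and $\log p\le B\le p$. The problem has a polynomial-time constant approximation offline. Its best fully dynamic ratio with $\mathrm{poly}(p,k,\log n)$ amortized queries is $\Theta(\log p)$.*

The algorithm also has a consequence that needs no assumption on width.

**Proposition 1.3.** *For every $p$-matchoid and non-negative submodular $f$, one can maintain a set that is $O(\log p)$-colorable in each $\mathcal M_c$ and whose expected value is at least a constant fraction of the optimum. The algorithm makes $\mathrm{poly}(p,k,\log n)$ amortized queries and assumes an oblivious adversary.*

#### 1.1.1 Overview of the algorithm and the lower bound

For every matroid and weight threshold, the algorithm packs the accepted elements greedily into $B$ independent layers. The number of layers that span a new element serves as its load. An element is eligible only if its marginal gain is well above a price exponential in these loads. Random choices from large buckets keep the solution valuable under deletions.

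The lower bound walks through a tree of depth $L$. Each child of a node singles out a sparse set of that node's elements. Elements outside these sets compete for the same quotas at all $L$ levels. Each sparse set is almost worthless, apart from a few hidden elements, and finding those costs more than the whole budget of the child's subtree. This gives a gap of order $L$. A second construction, from lines over a finite field, multiplies the gap by almost $p^{1/B}$.

#### 1.1.2 Comparison with prior dynamic and streaming algorithms

**Swaps vs. prices.** Banihashem et al. [2025] observe that their swap test is not monotone: an element can fail it at one level and pass it later. Our prices only rise and our marginal gains only fall, so eligibility is monotone. We claim no better ratio at $B=1$.

**Ideas used in the algorithm.** Exponential prices go back to Awerbuch, Azar and Plotkin [1993], and greedy packing of independent sets appears in Karger [1998]. Frozen marginal weights with evictions come from Chakrabarti and Kale [2015] and Chekuri, Gupta and Quanrud [2015]. Subsampling for non-monotone objectives follows Feldman, Karbasi and Kazemi [2018]. The levels and buckets adapt Lattanzi et al. [2020] and Banihashem et al. [2026].

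**Ideas used in the lower bound.** Tree-shaped update sequences were used by Chen and Peng [2022]. Hajiaghayi, Mittal, Monemizadeh and Yang [2026] also plant a separate solution for each continuation of a public sequence. A shrinking set of contested constraints is a standard device in online packing. Lemma 6.1 is a variant of the matroid construction of Balcan and Harvey [2011].

## 2 Related work

Lattanzi et al. [2020] and Monemizadeh [2020] obtained dynamic $(2+\epsilon)$-approximations for monotone functions under a cardinality constraint. Chen and Peng [2022] showed that beating $2$ takes polynomially many queries. For one matroid and monotone $f$, Dütting et al. [2023] and Banihashem et al. [2024] obtained $4+\epsilon$. Banihashem et al. [2026] reached the same ratio with polylogarithmic update time.

Hajiaghayi et al. [2026] maintain a $(p+1+2\sqrt p+\epsilon)$-approximation for monotone submodular matching in simple hypergraphs with edges of size at most $p$. They also prove dynamic lower bounds of $3.869$ for monotone and $3.956$ for non-negative objectives on graphs.

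In one-pass streams, Feldman, Norouzi-Fard, Svensson and Zenklusen [2022] show that ratio $o(p/\log p)$ for $p$ matroids needs memory superpolynomial in $p$. For online $p$-sparse packing with free disposal, Chan, Jiang, Tang and Wu [2017] prove an $\Omega(\log p/\log\log p)$ lower bound even for arbitrarily small items. Both arguments rely on discarded elements being lost.

## 3 Models and definitions

Write $\Delta(e|A)=f(A+e)-f(A)$. The function $f$ is *submodular* if $\Delta(e|A)\ge\Delta(e|A')$ whenever $A\subseteq A'$ and $e\notin A'$. A set *spans* $e$ in a matroid if adding $e$ does not raise its rank. The *rank* $k$ of the matchoid is the size of a largest set in $\mathcal I$.

**Oracle queries.** A value query returns $f(A)$. An independence query tests one set in one matroid $\mathcal M_c$ or $\mathcal N_c$. As in Banihashem et al. [2025], queries may concern any subset of $\mathcal V$. Our algorithm queries deleted elements but never future ones, and the lower bound allows both. An element arrives with the list of matroids containing it.

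**Dynamic model.** The set $V_t$ of present elements starts empty and changes by one element per update. A bound $n\ge|V_t|$ is known, and the sequence is fixed before the algorithm draws random bits. An algorithm has ratio $\alpha$ if at each time $t$ it holds an independent subset of $V_t$ of expected value at least $OPT_t/\alpha$. It makes $q$ expected amortized queries if it makes at most $qT$ queries in expectation on every sequence of length $T$.

**Lemma 3.1** (Buchbinder et al. [2014], Lemma 2.2). *If $g$ is non-negative and submodular, and a random set $R$ contains each element with probability at most $\epsilon$, then $\mathbb E[g(R)]\ge(1-\epsilon)g(\emptyset)$.*

## 4 Offline and dynamic algorithms for wide $p$-matchoids

Fix $0<\epsilon\le1/10$. Loops of the layer matroids are discarded on arrival. We describe one *run*, which has a parameter $\mathrm{MAX}>0$ and receives only the updates of elements with
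$$\epsilon\,\mathrm{MAX}/n\le\Delta(e|\emptyset)\le\mathrm{MAX}.$$
Appendix B combines the runs.

### 4.1 Offline algorithm

Let $\theta_j=(1+\epsilon)^j\epsilon\,\mathrm{MAX}/n$, and let $J$ be the least index with $\theta_J>\mathrm{MAX}$. Put $\delta_0=\theta_0$ and $\delta_j=\theta_j-\theta_{j-1}$ for $j\ge1$. Define
$$\rho=(1+p/\epsilon^2)^{1/B},\qquad \pi(b)=\frac{\rho^b-1}{\rho^B-1}\quad(0\le b\le B).$$

**State.** The state consists of a set $D$ of *handled* elements, a set $S\subseteq D$ of *accepted* elements, and a solution $Z\subseteq S$. For each $c$ and $0\le j<J$, it also has *layers* $I_{c,j,1},\dots,I_{c,j,B}$, each independent in $\mathcal N_c$. All these sets start empty.

**Weights and prices.** The weight $w(e)$ of an unhandled element is the largest $\theta_j\le\Delta(e|S)$, or $0$ if there is none. It is frozen when $e$ is handled. Let $d_{c,j}(e)$ be the number of layers $I_{c,j,b}$ that span $e$ in $\mathcal N_c$, and set
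$$\mathrm{price}(e)=\sum_{c:\,e\in\mathcal V_c}\ \sum_{j<J}\delta_j\,\pi(d_{c,j}(e)).$$
An unhandled element is *eligible* if $w(e)>0$ and $\mathrm{price}(e)\le\epsilon w(e)$. Offline, we visit the elements in any order, offer the eligible ones, and reject the others.

**Algorithm 1: Pricing**

Reject$(e)$: add $e$ to $D$.

Offer$(e)$:
1. Add $e$ to $D$. With probability $1-\epsilon$, stop.
2. Add $e$ to $S$.
3. For all $c,j$ with $e\in\mathcal V_c$ and $\theta_j\le w(e)$, add $e$ to the first layer $I_{c,j,b}$ that does not span it, if there is one.
4. For each $c$ such that $(Z+e)\cap\mathcal V_c$ is dependent in $\mathcal M_c$, let $z_c$ be a lightest element of its unique circuit. Replace $Z$ by $Z+e$ with all these $z_c$ removed.

### 4.2 Insertion and deletion algorithms

There are levels $i^*=\lceil\log n\rceil,\dots,1,0$. After the $t$-th update of the run, we call Build$(i)$ for every level $i$ with $2^i\mid t$, in decreasing order of $i$. At time $0$, all levels count as built on the empty set. The run reports the present elements of $Z$. The sample size $s=O(\log(np/\epsilon))$ is fixed in Appendix A.3.

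**Algorithm 2: Build$(i)$**

1. Restore the state left by the latest Build$(i+1)$, or the empty state if $i=i^*$.
2. Create buckets $0,\dots,J-1$. Put every present unhandled element of the run in bucket $J-1$.
3. While some bucket $j$ has at least $1+2(2^i-1)/\epsilon$ elements, perform the following *step*.
   - Draw $s+1$ independent uniform samples from the bucket. Call an element *fresh* if it is eligible and has weight $\theta_j$.
   - If all samples are fresh, remove the last one from the bucket and offer it.
   - Otherwise remove one sample that is not fresh. Reject it if it is ineligible, and otherwise move it to the bucket of its weight.

## 5 Analysis

This section uses only (W1). The proofs are in Appendix A. For an integer $h\ge1$, let
$$\alpha_h=(1+\epsilon)^2\big(1/\epsilon+h(\rho-1)\big).$$
Let $OPT_t^h$ be the largest value of an independent set $O\subseteq V_t$ such that every $O\cap\mathcal V_c$ is $h$-colorable in $\mathcal N_c$. We may assume $h\le n$.

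**Step 1: Invariants.** The prices paid by accepted elements cover all evictions. They also control the price of every colorable set.

**Lemma 5.1.** *The set $Z$ is independent, and $w(Z)\ge(1-\epsilon)w(S)$.*

**Lemma 5.2.** *If every $O\cap\mathcal V_c$ is $h$-colorable in $\mathcal N_c$, then $\sum_{o\in O}\mathrm{price}(o)\le\epsilon(1+\epsilon)h(\rho-1)\,w(S)$.*

**Step 2: Deletions.** Little accepted weight disappears before its level is rebuilt.

**Lemma 5.3.** *At every time $t$, $\mathbb E[w(S\setminus V_t)]\le\epsilon\,\mathbb E[w(S)]+\epsilon\,\mathrm{MAX}/\alpha_h$.*

**Step 3: Query complexity.** Let $\lambda=\log(np/\epsilon)$.

**Theorem 5.4.** *A run makes $O(\epsilon^{-3}\lambda^4)$ value queries and $O(p\epsilon^{-4}\lambda^6)$ independence queries per update that it receives, amortized.*

**Step 4: Approximation guarantee.**

**Theorem 5.5.** *Suppose that the largest gain $\Delta(e|\emptyset)$ of a present non-loop element lies in $[\mathrm{MAX}/2,\mathrm{MAX}]$ at time $t$. Then $\alpha_h\,\mathbb E[f(Z\cap V_t)]\ge(1-7\epsilon)\,OPT_t^h$.*

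## 6 Lower bound

The notation of this section is independent of Sections 4 and 5. Fix $\eta\in(0,1]$, let $d=\lceil8/\eta\rceil$, and let $p$ be large in terms of $\eta$. Given integers $B,G,L\in[1,p]$, we build an instance that forces ratio $\Omega(GL)$. We then choose $G$ and $L$ so that it is a $p$-matchoid. Put
$$H=\lceil64d^2(GB)^{2/d}\rceil,\qquad K=GBH,\qquad \tau=120dGL,\qquad r=\tau^2,$$
$$\ell=\lceil\log^3p\rceil,\qquad \ell_i=(30d)^{L-i}\ell,\qquad Q_i=2^{(14d-1)\ell_i}\quad(1\le i\le L).$$
The numbers $K,\tau,r$ are $p^{O(1)}$, and hence smaller than $2^{\ell/2}$.

### 6.1 Three ingredients

**Cheap sets.** Let $(A_v)$ be a finite family of subsets of a finite set $Y$. For a set $J$ of indices, define
$$\deg_J(y)=|\{v\in J:y\in A_v\}|,\qquad \mathrm{ex}(J)=\sum_{y\in Y}\max\{\deg_J(y)-1,0\}.$$

**Lemma 6.1.** *For $y\in Y$, let $\varphi_y$ be a monotone submodular function with values in $[0,1]$ and $\varphi_y(\emptyset)=0$. Let $t\ge1$ be an integer and let $0\le R\le\mu t$. Suppose that $\mathrm{ex}(J)\le\mu|J|$ whenever $|J|\le2t$. Define*
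$$\Gamma(S,J)=2\mu|J|+\sum_{y\in Y}\Big(\min\{1,\varphi_y(S)+\deg_J(y)\}-\deg_J(y)\Big),$$
$$g(S)=\min\Big\{R,\ \min_{|J|\le t}\Gamma(S,J)\Big\}.$$
*Then:*

1. *$g$ is monotone and submodular, and $0\le g(S)\le\sum_y\varphi_y(S)$.*
2. *For every $v$, $g(S)\le2\mu+\sum_{y\notin A_v}\varphi_y(S)$.*
3. *If $\sum_{y\in A_v}\varphi_y(S)\le\mu$ for every $v$, then $g(S)=\min\{R,\sum_y\varphi_y(S)\}$.*

**Stars.** Let $\mathbb F_i$ be the field of size $2^{7\ell_i}$. Fix $K$ *directions* in $\mathbb F_i^{2d}$ of the form $(1,z,\dots,z^{2d-1})$, numbered $1,\dots,K$. Any $2d$ of them are linearly independent. A *line* is an affine line in one of these directions. The *star* of a point is the set of $K$ lines through it.

**Lemma 6.2.** *The stars of any set $J$ of at most $2K$ points satisfy $\mathrm{ex}(J)\le(H/2)|J|$.*

**Words and patterns.** Let $\Sigma$ be an alphabet of $2^{7d+2}$ letters. A *word* of level $i$ is a string $v\in\Sigma^{5\ell_i}$. A *pattern* $x$ is a sequence of $5\ell_i$ subsets of $\Sigma$. The word *hits* the pattern at position $j$ if $v(j)\in x(j)$.

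**Lemma 6.3.** *For each $i$ there are a set $C_i$ of $Q_i$ words and a list $X_i$ of patterns, divided into $r$ blocks of $2^{6\ell_i}$ patterns each, such that:*

1. *For each $v\in C_i$, every block has at least $2^{\ell_i-1}$ patterns that $v$ never hits.*
2. *Let $N(v)$ be the set of patterns in $X_i$ that $v$ hits at most $\ell_i/20$ times. Then $|N(v)\cap N(v')|\le60d$ for distinct $v,v'\in C_i$.*

Different entries of the list count as different patterns.

### 6.2 The instance

**Elements and updates.** A *node* of level $i\le L$ is a sequence $u=(v_1,\dots,v_{i-1})\in C_1\times\dots\times C_{i-1}$. Sequences of length $L$ are *leaves*. For each $x\in X_i$, node $u$ holds a *fiber* $(u,x)$, which has one element for each line of $\mathbb F_i^{2d}$. A node of level $i$ thus holds $rKQ_i$ elements, and leaves hold none.

The updates follow a depth-first traversal. They insert the elements of a node on entry and delete them on exit. With $W_i=Q_1\cdots Q_i$ and $W=W_L$, there are $W$ leaves and at most $4rKW$ updates. Also
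$$\log(W/W_i)\le\frac{14d-1}{30d-1}\,\ell_i\le\ell_i/2.\tag{1}$$

**Views.** Split the direction numbers into $H$ *classes* of size $GB$. If $G=1$, there is one *view* per class, consisting of all elements whose direction lies in that class.

If $G\ge2$, we first define *tests*. A *slot* consists of all elements with a given level and direction. For each ordered pair of slots, possibly equal, we proceed as follows.

- If their levels differ or their directions agree, their union is a test.
- Otherwise, label each element of the two slots by its pattern and by the coset, modulo the span of the two directions, that contains its line. Write the labels with $b=O(d\ell_1)$ bits. Each bit position gives a test: the elements of the first slot with a $0$ there, together with those of the second slot with a $1$.

A view consists of one test together with all elements whose direction lies in a chosen $(B-1)$-subset of one class.

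**Lemma 6.4.** *A star in a fiber has at most $B$ elements in each view. If a set of elements on one root-to-leaf path has at most $B$ elements in each view, then it has size at most $K/G$ or lies in one star. Each element lies in one view if $G=1$, and in at most $3bL^2B^2H^2(\mathrm eG)^B$ views otherwise.*

**Constraints.** Repeat all words and patterns periodically to length $5\ell_1$. For each block number $c\in[r]$, position $j\in[5\ell_1]$, string $a\in\Sigma^L$ and view $U$, impose a quota of size $B$. This quota contains an element of fiber $((v_1,\dots,v_{i-1}),x)$ if the element lies in $U$, the pattern $x$ lies in block $c$, and
$$a_1=v_1(j),\ \dots,\ a_{i-1}=v_{i-1}(j),\qquad a_i\in x(j).\tag{2}$$
One further quota allows at most $rKL$ elements overall. Everything defined so far is given to the algorithm.

**Objective.** The objective depends on independent hidden bits, called *marks*. At each node $u$ of level $i$ there are two kinds:

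- Each point of each fiber is marked with probability $2^{-14d\ell_i}=2^{-\ell_i}/Q_i$.
- Each triple $(u,v,x)$ with $v\in C_i$ and $x\in N(v)$ is marked with probability $2^{-\ell_i}$.

First apply Lemma 6.1 inside each fiber. Take $Y$ to be its elements, $\varphi_y(S)=\mathbb 1[y\in S]$, $\mu=H/2$ and $t=R=K$. For a point $P$, let $A_P$ be its star if $P$ is unmarked, and empty otherwise. Lemma 6.2 gives the hypothesis. Divide the resulting function by $K$ and call it $\varphi_{u,x}$. Two stars share at most one line, so Lemma 6.1 gives:

- Each element has value at most $1/K$.
- An unmarked star has value at most $H/K\le1/G$.
- A marked star has value $1$.

Next apply Lemma 6.1 at each node $u$. Take $Y=X_i$, the functions $\varphi_{u,x}$, $\mu=60d\tau$, $t=\tau$, $R=r$ and
$$A_v=\{x\in N(v):(u,v,x)\text{ is unmarked}\}.$$
The hypothesis holds because $\mathrm{ex}(J)\le60d\binom{|J|}2$. Call the result $g_u$. The objective is the monotone submodular function
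$$f(S)=\min\Big\{rL,\ \frac{|S|}{KGL}+\sum_u g_u(S)\Big\}.$$

### 6.3 Analysis of the instance

Consider a leaf $(v_1,\dots,v_L)$ with ancestors $u_1,\dots,u_L$. When the traversal visits it, exactly the elements of these ancestors are present. Call the leaf *spoiled* if the algorithm's solution at that moment contains either of the following:

- an element of a fiber $(u_i,x)$ for which $(u_i,v_i,x)$ is marked;
- two elements of one marked star.

**Lemma 6.5.** *At every leaf, the expected optimum is at least $rL/6$.*

**Lemma 6.6.** *At an unspoiled leaf, the algorithm's solution has value at most $102r/G$.*

**Lemma 6.7.** *If the algorithm makes at most $p^{\log p}$ expected amortized value queries, the expected fraction of spoiled leaves is at most $1/(GL)$.*

Since $f\le rL$, the algorithm's expected value, averaged over the leaves, is at most $103r/G$. Its guarantee holds for every choice of marks, so its ratio satisfies
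$$\alpha\ge GL/618.\tag{3}$$
Appendix A.10 chooses $G$ and $L$ and completes the proof of Theorem 1.1(b).

## A Omitted proofs

In A.1–A.5, time counts the updates of one run. Fix a time $t$, and let $t_i$ be the largest multiple of $2^i$ not exceeding $t$. The state at time $t$ arises from the empty state through the calls Build$(i)$ made at times $t_i$, for $i=i^*,\dots,0$. We call this sequence of calls the *history*. No other call affects the state.

Along the history, $S$ and the layers only grow. Hence weights only fall and prices only rise. Each element is handled at most once, and Build$(0)$ leaves no present element of the run unhandled.

An element enters layer $b+1$ only if layer $b$ spans it. The spans of the layers are therefore nested, and the layers spanning $e$ are exactly the first $d_{c,j}(e)$.

### A.1 Proof of Lemma 5.1

Line 4 of Offer breaks every new circuit, so $Z$ stays independent.

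Let $S_{c,j}=\{e\in S\cap\mathcal V_c:w(e)\ge\theta_j\}$. When accepting $e$ evicts $z_c$, charge $\delta_j$ to the pair $(c,j)$ for every $j$ with $\theta_j\le w(z_c)$. These charges sum to $w(z_c)$. For each such $j$ the whole circuit lies in $S_{c,j}$, so earlier elements of $S_{c,j}$ span $e$ in $\mathcal M_c$. Thus $(c,j)$ is charged at most $|S_{c,j}|-\mathrm{rank}_{\mathcal M_c}(S_{c,j})$ times.

By (W1), the union of the layers of $(c,j)$ is independent in $\mathcal M_c$. So the number of charges is at most the number of elements of $S_{c,j}$ that entered none of these layers. Each such element had $d_{c,j}=B$ when accepted, so $(c,j)$ contributed $\delta_j$ to its price.

The evicted weight is therefore at most the sum of the prices at acceptance. By eligibility, this sum is at most $\epsilon w(S)$. ∎

### A.2 Proof of Lemma 5.2

Define
$$\Phi=\sum_{c,j}\delta_j\sum_{b=1}^B\big(\pi(b)-\pi(b-1)\big)|I_{c,j,b}|.$$
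The span of $I_{c,j,b}$ contains at most $h|I_{c,j,b}|$ elements of $O$. Writing each $\pi(d_{c,j}(o))$ as a telescoping sum gives $\sum_{o\in O}\mathrm{price}(o)\le h\Phi$.

We have $\pi(b)-\pi(b-1)=(\rho-1)(\pi(b-1)+\epsilon^2/p)$. Accepting $e$ therefore raises $\Phi$ by at most
$$(\rho-1)\sum_{c:\,e\in\mathcal V_c}\ \sum_{j:\,\theta_j\le w(e)}\delta_j\big(\pi(d_{c,j}(e))+\epsilon^2/p\big)\le(\rho-1)\big(\mathrm{price}(e)+\epsilon^2w(e)\big).$$
By eligibility, $\Phi\le\epsilon(1+\epsilon)(\rho-1)w(S)$. ∎

### A.3 Proof of Lemma 5.3

Consider a step of Build$(i)$ in the history, and condition on everything before it. The set $V_{t_i}\setminus V_t$ is fixed in advance and contains at most $2^i-1$ elements of the run. It therefore occupies at most an $\epsilon/2$ fraction of the chosen bucket.

Let $\phi$ be the fraction of fresh elements in the bucket. The step makes an offer with probability $\phi^{s+1}$. It offers an element outside $V_t$ with probability at most
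$$\phi^s\epsilon/2\le\epsilon\phi^{s+1}+2^{-s},$$
as one sees from the cases $\phi\ge1/2$ and $\phi<1/2$.

All possible offers in this step have the same weight, at most $\mathrm{MAX}$, and the same probability of acceptance. Every step handles an element or moves it to a lower bucket, so the history has at most $(i^*+1)nJ$ steps. Summing over them gives
$$\mathbb E[w(S\setminus V_t)]\le\epsilon\,\mathbb E[w(S)]+2^{-s}(i^*+1)nJ\cdot\mathrm{MAX}.$$
For $h\le n$ we have $\alpha_h=O(np/\epsilon^2)$. So some $s=O(\log(np/\epsilon))$ makes the last term at most $\epsilon\,\mathrm{MAX}/\alpha_h$. ∎

### A.4 Proof of Theorem 5.4

For $i<i^*$, each element entering Build$(i)$ was either left in a bucket by the latest Build$(i+1)$ or inserted since. There are $O(J2^i/\epsilon)$ such elements. The same bound holds for $i=i^*$, because $n\le2^{i^*}$.

The call thus has $O(J^22^i/\epsilon)$ steps, and it occurs once per $2^i$ updates. Since $J=O(\lambda/\epsilon)$ and $s,i^*=O(\lambda)$, the run examines $O(\epsilon^{-3}\lambda^4)$ samples per update, amortized.

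The weight of a sample costs two value queries. Its price costs $O(pJ\lambda)$ independence queries, by binary search over the nonempty layers of each pair $(c,j)$. Each $z_c$ costs $O(\lambda)$ queries: sort $(Z+e)\cap\mathcal V_c$ by decreasing weight and find the last element of the shortest dependent prefix. Multiplying gives the stated bounds. ∎

### A.5 Proof of Theorem 5.5

Let $O$ attain $OPT=OPT_t^h$. Non-loop singletons are admissible choices for $O$, so $\mathrm{MAX}\le2\,OPT$. Let $F$ be the set of elements offered in the history. Each offer is accepted with probability $\epsilon$, so $\mathbb E[w(F)]=\mathbb E[w(S)]/\epsilon$.

By the definition of the weights, $f(S)\le f(\emptyset)+(1+\epsilon)w(S)$. Each $o\in O\setminus S$ falls under one of three cases:

- It is outside the run or was rejected with weight $0$. Then $\Delta(o|S)\le\epsilon\,\mathrm{MAX}/n$.
- It was offered. Then $\Delta(o|S)\le(1+\epsilon)w(o)$.
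- It was rejected with positive weight. Then $\Delta(o|S)\le(1+\epsilon)\,\mathrm{price}(o)/\epsilon$, where we use its final price.

By submodularity and Lemma 5.2,
$$f(S\cup O)\le f(\emptyset)+\epsilon\,\mathrm{MAX}+(1+\epsilon)w(F)+(1+\epsilon)^2h(\rho-1)w(S).$$
Each element lies in $S$ with probability at most $\epsilon$. Lemma 3.1, applied to $A\mapsto f(A\cup O)$, gives
$$(1-\epsilon)OPT\le f(\emptyset)+\epsilon\,\mathrm{MAX}+\alpha_h\mathbb E[w(S)].$$

Submodularity also gives $f(A)\ge f(\emptyset)+w(A)$ for every $A\subseteq S$. By Lemmas 5.1 and 5.3, and since $\alpha_h\ge1$,
$$\begin{aligned}\alpha_h\mathbb E[f(Z\cap V_t)]&\ge f(\emptyset)+(1-2\epsilon)\alpha_h\mathbb E[w(S)]-\epsilon\,\mathrm{MAX}\\&\ge(1-3\epsilon)OPT-2\epsilon\,\mathrm{MAX}\ \ge\ (1-7\epsilon)OPT.\qquad∎\end{aligned}$$

### A.6 The three ingredients

**Proof of Lemma 6.1.** For $|J|\le2t$,
$$\Gamma(S,J)=2\mu|J|-\mathrm{ex}(J)+\sum_{y:\,\deg_J(y)=0}\varphi_y(S)\ \ge\ \mu|J|+\sum_{y:\,\deg_J(y)=0}\varphi_y(S).\tag{4}$$
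This gives non-negativity and the lower bound in item 3. The choices $J=\emptyset$ and $J=\{v\}$ give the upper bounds. Monotonicity is immediate.

It remains to show $g(S)+g(S')\ge g(S\cup S')+g(S\cap S')$. If $g(S)$ or $g(S')$ equals $R$, this follows from monotonicity and $g\le R$. Otherwise let $J,J'$ attain the two minima.

The function $\Gamma$ is jointly submodular in $(S,J)$, being a modular function plus truncations of monotone submodular functions. Hence
$$g(S)+g(S')\ge\Gamma(S\cup S',J\cup J')+\Gamma(S\cap S',J\cap J').$$
The second term is at least $g(S\cap S')$. The first is at least $g(S\cup S')$: either $|J\cup J'|\le t$, or (4) bounds it below by $\mu t\ge R$. ∎

**Proof of Lemma 6.2.** Let $D=\lceil3dK^{1/d}\rceil$. By the choice of $H$, we have $D\le4d(GB)^{1/d}H^{1/d}\le H/2$.

We claim that every nonempty set $J$ of at most $2K$ points has a point that shares fewer than $D$ of its lines with other points of $J$. Removing that point lowers $\mathrm{ex}(J)$ by less than $D$, so the lemma follows by induction.

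Suppose the claim fails. From a fixed point, walk $d$ steps inside $J$, each time moving to a different point in a direction not used before. There are at least $D(D-1)\cdots(D-d+1)$ possible direction sequences, and so at least $\binom Dd$ direction sets.

The displacement of a walk is a combination of its $d$ directions with nonzero coefficients. Any $2d$ directions are independent, so different sets give different endpoints. Thus $|J|\ge(D/d)^d\ge3^dK>2K$, a contradiction. ∎

**Proof of Lemma 6.3.** A Hamming ball of radius $3\ell_i$ contains at most $2^{5\ell_i}|\Sigma|^{3\ell_i}$ words. A greedy choice therefore gives $|\Sigma|^{2\ell_i}2^{-5\ell_i}=Q_i$ words at pairwise distance at least $3\ell_i$.

Choose all patterns independently, including each letter at each position with probability $1/2$. A fixed word never hits a given pattern with probability $2^{-5\ell_i}$. By the Chernoff bound, item 1 fails for a given word and block with probability at most $\exp(-2^{\ell_i}/8)$.

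Two words of $C_i$ together specify at least $8\ell_i$ position–letter pairs. A pattern in $N(v)\cap N(v')$ contains at most $\ell_i/10$ of them. The binary entropy of $1/80$ is below $1/8$, so this has probability at most $2^{-7\ell_i}$. Item 2 therefore fails for a given pair with probability at most $(r2^{-\ell_i})^{60d}\le2^{-30d\ell_i}$.

There are fewer than $2^{28d\ell_i}$ pairs of words, and $rQ_i$ word–block pairs. A union bound finishes the proof. ∎

### A.7 Proof of Lemma 6.4

If $G=1$, the $H$ views partition the elements, and a star has exactly $B$ elements in each. All claims follow, since $BH=K$. Now let $G\ge2$.

*Stars.* A star lies in one level and has one element per direction. In a test defined by labels, its two relevant elements have equal labels. So a star has at most one element in any test, and at most $B$ in any view.

*Other sets.* Call two distinct elements on the path *compatible* if they lie in the same fiber and their lines meet. Lines with different directions meet exactly when they lie in a common coset of the span of those directions. Hence every incompatible pair lies in some test.

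Suppose the set contains an incompatible pair. Any $B-1$ further elements with directions in one class would then give a view with $B+1$ elements. So $B\ge2$, and the set has size at most $2+(B-2)H\le K/G$.

Otherwise its lines meet pairwise in one fiber. Three pairwise meeting lines with independent directions are concurrent, so the set lies in a star.

*Counting.* There are at most $L^2K^2b$ tests, and each element lies in at most $2LKb$ of them. Let $\beta=\binom{GB}{B-1}\le\mathrm e^BG^{B-1}$. There are at most $H\beta$ direction subsets, and each direction lies in at most $\beta/G$ of them. Since $H\le K/G$, an element lies in at most
$$2LKbH\beta+L^2K^2b\beta/G\le3bL^2K^2\beta/G\le3bL^2B^2H^2(\mathrm eG)^B$$
views. ∎

### A.8 Values at a leaf

**Proof of Lemma 6.5.** For each level $i$ and each block, look for a pattern $x$ that $v_i$ never hits and for which $(u_i,v_i,x)$ is marked. One exists with probability at least $1-\mathrm e^{-1/2}>1/3$. Independently, the fiber of the first such pattern has a marked point with probability at least $1-1/\mathrm e>1/2$. When both events occur, select one marked star of that fiber. Let $O$ be the union of the selected stars. Their expected number is at least $rL/6$.

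*Feasibility.* Clearly $|O|\le rKL$. A quota $(c,j,a,U)$ can meet only the selected stars of block $c$. Suppose it meets the one at level $i$. Since $v_i(j)\notin x(j)$, condition (2) shows that $i$ is the first index with $a_i\ne v_i(j)$. So the quota meets at most one selected star, and by Lemma 6.4 it contains at most $B$ elements of $O$.

*Value.* Each selected fiber has value $1$. At node $u_i$, none of the selected patterns lies in $A_{v_i}$, and at most $60d$ lie in any other $A_v$. By Lemma 6.1(3), $g_{u_i}(O)$ equals the number of stars selected there. Hence $f(O)$ is at least the total number of selected stars. ∎

**Proof of Lemma 6.6.** Let $S$ be the solution, and let $\Phi=\sum_{u,x}\varphi_{u,x}$. Let $S_c$ consist of the elements of $S$ in fibers $(u_i,x)$, over all $i$, with $x$ in block $c$ and $x\notin N(v_i)$.

The leaf is unspoiled, so every other fiber $(u_i,x)$ met by $S$ has $x\in A_{v_i}$. By Lemma 6.1(2) and $|S|\le rKL$,
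$$f(S)\le\frac rG+120d\tau L+\sum_{c=1}^r\Phi(S_c)=\frac{2r}G+\sum_{c=1}^r\Phi(S_c).$$

For $j\in[5\ell_1]$, let $S_{c,j}$ contain the elements of $S_c$ whose level $i$ and pattern $x$ satisfy $v_i(j)\in x(j)$. The quotas with $a=(v_1(j),\dots,v_L(j))$ show that $S_{c,j}$ has at most $B$ elements in every view. By Lemma 6.4, either it has at most $K/G$ elements, or it is a larger subset of one star. In the second case the star is unmarked, since the leaf is unspoiled. In both cases $\Phi(S_{c,j})\le1/G$.

Order $S_c$, and assign each element its marginal gain under $\Phi$ with respect to its predecessors. These gains are non-negative and sum to $\Phi(S_c)$. By submodularity, their sum over $S_{c,j}$ is at most $1/G$. Each element of $S_c$ lies in $S_{c,j}$ for more than a $1/100$ fraction of the positions $j$. Averaging over $j$ gives $\Phi(S_c)\le100/G$. ∎

### A.9 Proof of Lemma 6.7

We answer the queries exactly while revealing few marks. Let $\sigma=rKGL^2$. A query of size at least $\sigma$ has value $rL$ and needs no marks.

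*Certificates.* Consider a smaller query $S$. Nodes and fibers that $S$ does not meet have value $0$. A *certificate* chooses one option in each of the remaining outer minima:

- the cap $rL$ or the sum, in the definition of $f$;
- the cap $R$ or an index set $J$, at each node and fiber met by $S$.

Its value is obtained by evaluating the formulas with these choices.

The expression $\min\{1,\varphi+\deg\}-\deg$ is nondecreasing in $\varphi$ and nonincreasing in $\deg$. Consequently $f(S)$ is the least value of a certificate. Setting a mark only lowers degrees, so the value of every certificate is nondecreasing in the marks.

A certificate depends only on the marks of its chosen points and of certain triples $(u,v,x)$. In these triples $v\in J$, and either $S$ meets $(u,x)$ or $x$ lies in two of the sets $N(v')$ with $v'\in J$. Every other term is $0$ whatever the marks are. So a certificate depends on a known set of at most
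$$z=\sigma\big(K+\tau(\sigma+60d\tau^2)\big)=p^{O(1)}$$
marks.

*Answering a query.* Treat all unrevealed marks as unset, find a certificate of least value, and reveal the marks on which it depends. If no newly revealed mark is set, its value equals $f(S)$, by monotonicity in the marks. Otherwise repeat.

The choice of marks to reveal depends only on the algorithm's coins and on marks already revealed. So unrevealed marks keep their original independent distribution. A round is repeated with probability at most $z2^{-\ell}\le1/2$. Given the past, each query therefore reveals at most $2z$ marks in expectation.

*Checking the solutions.* At each leaf, reveal also the marks that decide whether it is spoiled. There is at most one for each element of the solution and one for each pair of its elements, so at most $\sigma^2$ in total. The expected number of marks revealed over the whole sequence is at most
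$$2z\cdot p^{\log p}\cdot4rKW+\sigma^2W\le p^{\log p+O(1)}W.$$

*Counting spoiled leaves.* Every spoiled leaf is due to a revealed mark that is set. A triple mark at level $i$ can spoil at most $W/W_i$ leaves, and it is set with probability $2^{-\ell_i}$. A point mark can spoil at most $Q_iW/W_i$ leaves, and it is set with probability $2^{-\ell_i}/Q_i$.

By (1), each newly revealed mark thus accounts for at most $2^{-\ell/2}$ spoiled leaves in expectation. The expected spoiled fraction is at most $p^{\log p+O(1)}2^{-\ell/2}$. Since $\ell\ge\log^3p$, this is below $1/(GL)$ for large $p$. ∎

### A.10 Proof of Theorem 1.1(b)

All quotas have size at least $B$, so the instance has width $B$. If each element lies in at most $\nu$ views, it lies in at most $1+5\ell_1|\Sigma|^L\nu$ quotas. We choose $G$ and $L$ to make this number at most $p$. The constants below depend only on $\eta$.

Let $y=p^{1/(B+\eta)}$. For $L=B$ and $2\le G\le y$, Lemma 6.4 bounds the number of quotas per element by $\kappa_0^B\,G^{B+4/d}\,\ell^2$, for a constant $\kappa_0$. We have $G^{4/d}\le y^{\eta/2}$ and
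$$\ell^2\le4(B+\eta)^6\log^6y=O(B^6y^{\eta/2}).$$
So the number is at most $(\kappa G)^By^\eta$, for a constant $\kappa\ge1$.

*Case 1: $y\ge2\kappa$.* Take $L=B$ and $G=\lfloor y/\kappa\rfloor$. Each element lies in at most $y^{B+\eta}=p$ quotas. By (3) the ratio is $\Omega(By)$, while $\psi(p,B+\eta)\le4By$.

*Case 2: $y<2\kappa$.* Take $G=1$ and $L=\lfloor\log p/(2\log(30d|\Sigma|))\rfloor$. Each element lies in at most $1+5\ell\sqrt p\le p$ quotas. By (3) the ratio is $\Omega(\log p)$. The inequality $\mathrm e^x-1\le x\mathrm e^x$ gives
$$\psi(p,B+\eta)\le(p+1)^{1/(B+\eta)}\ln(p+1)\le4\kappa\ln(p+1).$$

In both cases the ratio is $\Omega(\psi(p,B+\eta))$. Finally, $k\le rKL=p^{O(1)}$, and $\log|\mathcal V|=O(d\ell_1)=O_\eta(p)$ because $\ell_1\le p$. ∎

## B Removing the known MAX assumption

Keep a run for each value $\mathrm{MAX}=2^a$ with $a\in\mathbb Z$, created when it receives its first update. An element belongs to $O(\log(n/\epsilon))$ runs. After each update, evaluate $f$ on the solutions of the affected runs. Report the best solution among all runs and the empty set. The query bounds of Theorem 5.4 grow by a factor $O(\lambda)$.

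If no present non-loop element has positive gain, the empty set is optimal by submodularity. Otherwise one run, determined by $V_t$ alone, satisfies the hypothesis of Theorem 5.5. The reported solution is at least as good as the solution of that run.

**Proof of Theorem 1.1(a).** Take $\epsilon=1/10$ and $h=2B$. By (W2), $OPT_t^h=OPT_t$. The function $x\mapsto(1+x)^{1/B}-1$ is concave and vanishes at $0$, so $B(\rho-1)\le100\,\psi(p,B)$. Since $\psi(p,B)\ge\ln(p+1)$, we get $\alpha_h=O(\psi(p,B))$. ∎

**Proof of Proposition 1.3.** Use the given matroids as layer matroids and their $B$-fold unions as constraints, with $B=\lceil\log(1+100p)\rceil$. Take $\epsilon=1/10$ and $h=1$. Then $\rho\le2$, so $\alpha_1=O(1)$, and $OPT_t^1$ is the optimum of the given matchoid.

It remains to simulate queries to the unions. These queries concern subsets of $Z+e$. Let $A$ be a maximal subset of $Z$ that is independent in the given matchoid. An element of $Z$ that belongs to no matroid lies in $A$. Every other element of $Z$ is spanned by some $A\cap\mathcal V_c$, and that span contains at most $B|A\cap\mathcal V_c|$ elements of $Z$. Hence $|Z|\le pBk$.

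The matroid partition algorithm of Edmonds [1965] decides $B$-colorability of such a set with $\mathrm{poly}(p,k)$ independence queries. ∎
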